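# Exact Strong Uniform Rates for Nonparametric Estimators in Null Recurrent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the almost sure size of the maximal kernel-weighted error sum when the regressor is a β-null recurrent Markov chain with a bounded, uniformly continuous invariant density. The errors are martingale differences with sufficiently many conditional moments, the interval may grow polynomially, and the results are uniform over a polynomial range of bandwidths. Under a growth condition on the Green function of the chain, we prove a law of the logarithm with an explicit constant, a limit distribution, and an integral test for deterministic strong rates. For centred finite-variance random walks with a regular step density and homoscedastic errors, we obtain an exact law on the whole line. Examples show that the moment exponent cannot be lowered and that the Green function condition cannot simply be dropped.

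## 1. Introduction

For independent data, the maximal deviation of a kernel estimator is known exactly: after normalization it converges almost surely to an explicit constant. Such laws of the logarithm go back to Stute (1982). Einmahl and Mason (2000) treat regression, and Einmahl and Mason (2005) and Varron and Van Keilegom (2012) obtain results that are uniform in the bandwidth.

For null recurrent Markov regressors, the uniform theory has consisted of upper bounds. Let $\Phi_n(x)$ be the kernel-weighted error sum divided by $N(n)h$, where $N(n)$ counts regenerations, and let $a(n)=n^\beta L_s(n)$ be the typical size of $N(n)$. Gao, Li and Tjøstheim (2011; GLT below) state that
$$
\sup_{|x|\le T_n}|\Phi_n(x)|=O_P\Big(\sqrt{\tfrac{\log n}{a(n)h}}\Big),\qquad 
\sup_{|x|\le T_n}|\Phi_n(x)|=o\Big(\tfrac1{\sqrt{n^{\beta-\varepsilon_0}h}}\Big)\ \text{a.s.},\tag{1.1}
$$
for $T_n\asymp n^{-\varepsilon_0}a(n)$ and i.i.d. errors independent of the regressor. A later version is Gao, Kanaya, Li and Tjøstheim (2015); our specific comments concern the 2011 version only. Wang and Chan (2014) allow martingale difference errors, fewer moments and wider intervals. They also give an almost sure upper bound, assuming an almost sure bound on the conditional variance. For integrated regressors, Chan and Wang (2014) and Duffy (2015) obtain rates in probability, and Li, Liu, Wang and Wu (2017) construct simultaneous confidence bands. To our knowledge, neither the almost sure constant nor the true strong rate has been identified for null recurrent chains.

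This paper identifies both. Under a growth condition on the Green function and the moment and bandwidth conditions of Section 3, we prove that almost surely, uniformly in the bandwidth,
$$
\sup_{|x|\le T_n}|\Phi_n(x)|\sim\|L\|_2\sqrt{\frac{2\Lambda}{N(n)h}},\tag{1.2}
$$
where $L$ is the kernel and $\Lambda\asymp\log n$ is explicit and deterministic. The first bound in (1.1) then becomes a limit distribution. The second becomes a necessary and sufficient condition: for nondecreasing $\psi$, the rate $\{\psi(n)\log n/(a(n)h)\}^{1/2}$ holds almost surely if and only if $\sum_n1/(n\psi(n))<\infty$.

Some additional condition on the chain is unavoidable, because (1.1) can fail under the assumptions of GLT. Our most general theorem therefore describes the maximum through the realized conditional variance, up to an explicit remainder. For exogenous errors it needs no Green function condition. It also gives an exact law on the whole line for regular random walks with homoscedastic errors, where the strong rate has a different power of $\log n$.

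Section 2 fixes the Markov chain setting, Section 3 contains the main theorems, Section 4 applies them to kernel estimators, and Section 5 concludes. Appendix A proves the occupation estimates that we need, and Appendix B proves the theorems.

## 2. Some basic results for Markov chains

Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on $E\subset\mathbb R$ with transition kernel $P$. As in GLT, assume a minorization $P\ge s\otimes\nu$, where $\nu$ is a probability measure and $0\le s\le1$ is a small function. The split chain has regeneration times $\tau_0<\tau_1<\cdots$, which cut the path into i.i.d. cycles of lengths $\xi_k=\tau_k-\tau_{k-1}$. Put $N(n)=\max\{k:\tau_k\le n\}$, with $N(n)=0$ if $\tau_0>n$, and
$$
\bar P=P-s\otimes\nu,\qquad G=\sum_{t\ge0}\bar P^t,\qquad \pi=\nu G .
$$

We use the following facts from Nummelin (1984) and Karlsen and Tjøstheim (2001, Section 3). We have $Gf(y)=\mathsf E_y\sum_{t=0}^{\tau_0}f(X_t)$ and $Gs=1$. The measure $\pi$ is invariant and is the mean occupation measure of a cycle. For $\pi$-integrable $f$,
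$$
N(n)^{-1}\sum_{t=0}^nf(X_t)\to\pi f\quad\text{a.s.}\tag{2.1}
$$
For $0<\beta<1$, β-null recurrence is equivalent to
$$
\mathsf P(\xi_1>n)\sim\frac1{\Gamma(1-\beta)a(n)},\qquad a(n)=n^\beta L_s(n),\tag{2.2}
$$
with $L_s$ slowly varying. We take $a$ increasing. In this case $N(n)/a(n)$ converges in distribution to a strictly positive Mittag–Leffler variable $M_\beta(1)$.

**Definition 2.1.** The local Green function is
$$
g(T,h)=\sup\{\|G1_I\|_\infty:\ I\subset[-T-2,T+2]\text{ is a closed interval of length }h\}.
$$

**Definition 2.2.** The chain is *locally elliptic* if $E=\mathbb R$, $\pi$ has a density bounded above and away from zero, and for some $d\ge1$ and $c_0>0$,
$$
P^d(x,B)\ge c_0\,\mathrm{Leb}(B\cap[x-2,x+2])\quad\text{for all }x\text{ and all Borel }B.\tag{2.3}
$$

Lemma A.3 shows that a locally elliptic chain satisfies
$$
g(T,h)\le C(1+hT),\qquad h\le1.\tag{2.4}
$$

**Example 2.1.** Let $X_t=X_{t-1}+\zeta_t$ and $X_0=0$. Suppose the $\zeta_t$ are i.i.d. with mean zero, finite variance, and a bounded density that is bounded away from zero on some interval. This chain is Harris recurrent, has a one-step minorization, and $\pi$ is a multiple of Lebesgue measure. By the local limit theorem (Petrov 1975, Chapter VII), the density of $X_t/\sqrt t$ converges uniformly to a normal density. Hence the chain is locally elliptic, $\beta=1/2$ and $a(n)\sim c\sqrt n$.

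**Example 2.2.** The threshold unit root model in Example 2.2 of GLT satisfies (2.3) with $d=1$, because its innovation density is bounded below on compact sets. Its invariant density has a positive limit at infinity (GLT, Remark 4.2). Under A1(i) below it is therefore locally elliptic.

**Example 2.3.** Let $\gamma_k=1/\{(k+1)(k+2)\}$ for $k\ge0$. A chain $Z_t$ moves from $0$ to $k\ge0$ with probability $\gamma_k$. From $k\ge1$ it returns to $0$ with probability $\gamma_k$ and otherwise stays at $k$. Put $X_t=Z_t+W_t$, where the $W_t$ are i.i.d., independent of $Z$, with density $6z(1-z)$ on $(0,1)$.

Take $s(x)=\gamma_{\lfloor x\rfloor}$ and let $\nu$ be the law of $W_0$. Bounded sets are small. Counting measure is invariant for $Z$, so $\pi$ has a bounded Lipschitz density. Since
$$\mathsf P(\xi_1>n)=\sum_{k\ge1}\gamma_k(1-\gamma_k)^{n-1}\sim cn^{-1/2},$$
we have $\beta=1/2$. A cycle contains at most one sojourn at a level $k\ge1$, of mean length $1/\gamma_k$, so $g(T,h)\le C(1+hT^2)$.

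## 3. Main results

Define
$$
S_n(x,h)=\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big)e_t,\qquad \Phi_n(x,h)=\frac{S_n(x,h)}{N(n)h}.
$$

**Assumption A1.** (i) The chain is β-null recurrent with $0<\beta<1$, and $\pi$ has a bounded, uniformly continuous density $p$ on $\mathbb R$.

(ii) For some filtration, $X_t$ is $\mathcal F_t$-measurable, $e_t$ is $\mathcal F_{t+1}$-measurable, and
$$
\mathsf E[e_t|\mathcal F_t]=0,\qquad \mathsf E[e_t^2|\mathcal F_t]=\sigma^2(X_t),\qquad \mathsf E[|e_t|^q|\mathcal F_t]\le C .
$$
The function $\sigma$ is uniformly continuous, bounded, and bounded away from zero.

**Assumption A2.** (i) $L$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and is not identically zero.

(ii) The bandwidth ranges over $H_n=[n^{-\kappa},n^{-\kappa_0}]$, where $0<\kappa_0\le\kappa<\beta$. The sequence $T_n$ is deterministic and nondecreasing, with $\pi([-T_1,T_1])>0$ and $T_n=O(n^\theta)$ for some $\theta\ge0$.

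(iii) With $\rho=\min(1,\beta+\theta)$, we have $q>2\rho/(\beta-\kappa)$.

**Assumption A3.** At least one of the following holds.

(a) The whole path $\{X_t\}$ is $\mathcal F_0$-measurable.

(b) $\sup_{h\in H_n}g(T_n,h)/h=O(a(n)/\log^3n)$.

(c) The chain is locally elliptic and $T_n\le n^{\beta+o(1)}$.

**Remark 3.1.** (i) Case (a) contains GLT's setting of i.i.d. errors independent of the regressor. Cases (b) and (c) allow feedback from the errors to later regressors, as in an autoregression. Case (b) holds if $g$ is bounded. By (2.4), it also holds for every locally elliptic chain with $T_n=O(a(n)/\log^3n)$, a wider range than that in (1.1).

(ii) GLT's bandwidths correspond to $\kappa_0=\varepsilon_0$ and $\kappa=\beta-\varepsilon_0$, and their moment condition implies A2(iii). For a random walk with $h=n^{-1/10}$, GLT require at least 60 moments, and Theorem 2.1 of Wang and Chan (2014) requires more than 5. Condition A2(iii) requires $q>5/2$ on a fixed interval and $q>5$ on the largest intervals.

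Define the conditional variance
$$
V_n(x,h)=\sum_{t=0}^n\sigma^2(X_t)L^2\Big(\frac{X_t-x}h\Big).
$$
Let $U_n(h)$ be the largest number of the observations $X_0,\dots,X_n$ that lie in one closed subinterval of $[-T_n-1,T_n+1]$ of length $h$. For a function $v\ge0$, put
$$
\Lambda_{n,h}(v)=\sup_{y>0}\ y\,\log_+\frac{\mathrm{Leb}\{|x|\le T_n:\ v(x)\ge y\}}{h}.\tag{3.1}
$$
This functional weighs each variance level by the logarithm of the number of windows that reach it.

**Theorem 3.1.** *Under A1–A3, almost surely and uniformly in $h\in H_n$,*
$$
\sup_{|x|\le T_n}S_n(x,h)^2=2\Lambda_{n,h}\big(V_n(\cdot,h)\big)+o\big(U_n(h)\log n\big).\tag{3.2}
$$
*If in addition A3(b) holds or the chain is locally elliptic, then the remainder is negligible relative to the first term.*

Under the Green function condition the leading term becomes explicit.

**Theorem 3.2.** *Under A1, A2 and A3(b),*
$$
\sup_{h\in H_n}\left|\sqrt{\frac{N(n)h}{2\Lambda_{n,h}(\sigma^2p)}}\ \sup_{|x|\le T_n}|\Phi_n(x,h)|-\|L\|_2\right|\to0\quad\text{a.s.}\tag{3.3}
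$$
*Moreover, $\Lambda_{n,h}(\sigma^2p)\asymp\log n$ uniformly in $h\in H_n$.*

**Remark 3.2.** Write $w=\sigma^2p$. The following evaluations come directly from (3.1).

- If $T_n=T$ is fixed, then $\Lambda_{n,h}(w)\sim\log(1/h)\max_{[-T,T]}w$. This is the classical constant for independent data.
- If $w$ is constant, then $\Lambda_{n,h}(w)=w\log(2T_n/h)$ for large $n$.
- If $w(x)\to w_\infty$ as $|x|\to\infty$, $T_n=n^\theta$ with $\theta>0$, and $h=n^{-\kappa}$, then
$$\Lambda_{n,h}(w)\sim\max\{\kappa\sup w,\ (\kappa+\theta)w_\infty\}\log n .$$

We next pass to deterministic normalizations. Put
$$
r_n(h)=\|L\|_2\sqrt{\frac{2\Lambda_{n,h}(\sigma^2p)}{a(n)h}}\asymp\sqrt{\frac{\log n}{n^\beta L_s(n)h}} .
$$

**Theorem 3.3.** *Assume A1, A2 and A3(b), and let $h_n\in H_n$ be any sequence, possibly depending on the data. Then*
$$
r_n(h_n)^{-1}\sup_{|x|\le T_n}|\Phi_n(x,h_n)|\ \xrightarrow{d}\ M_\beta(1)^{-1/2}.\tag{3.4}
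$$
*For every positive nondecreasing $\psi$, almost surely,*
$$
\limsup_{n\to\infty}\frac{\sup_{|x|\le T_n}|\Phi_n(x,h_n)|}{\sqrt{\psi(n)}\,r_n(h_n)}=
\begin{cases}0,&\sum_n1/(n\psi(n))<\infty,\\ \infty,&\sum_n1/(n\psi(n))=\infty.\end{cases}\tag{3.5}
$$

**Remark 3.3.** Under these assumptions, the rate $\{(\log n)^{2+\varepsilon}/(a(n)h)\}^{1/2}$ holds almost surely for every $\varepsilon>0$ and fails for $\varepsilon=0$. Thus the polynomial loss in the second part of (1.1) is unnecessary, while the rate in its first part does not hold almost surely.

For random walks the restriction on $x$ can be removed.

**Theorem 3.4.** *Let $\{X_t\}$ be as in Example 2.1. Assume A1(ii) with constant $\sigma$, A2(i), $0<\kappa_0\le\kappa<1/2$ and $q>4/(1-2\kappa)$. Then, almost surely and uniformly in $h\in H_n$,*
$$
\sup_{x\in\mathbb R}|S_n(x,h)|\sim\Big\{2\log(\sqrt n/h)\,\sup_{x\in\mathbb R}V_n(x,h)\Big\}^{1/2}.\tag{3.6}
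$$
*For any $h_n\in H_n$,*
$$
\limsup_{n\to\infty}\frac{\log\big(n^{1/4}h_n^{1/2}\sup_{x\in\mathbb R}|\Phi_n(x,h_n)|\big)}{\log\log n}=\frac32\quad\text{a.s.}\tag{3.7}
$$

By (3.5), the limit superior in (3.7) equals $1$ if $x$ is restricted to $|x|\le T_n=O(\sqrt n/\log^3n)$. Finally, we examine the assumptions.

**Proposition 3.1.** *Let $h=n^{-\kappa}$ with $0<\kappa<1/2$, let $T_n\asymp n^\theta$, and assume A2(i).*

*(i) In Example 2.3, A3(b) holds for $\theta<1/4$. If $1/4<\theta'<\theta<1/2$ and the errors are i.i.d. standard normal and independent of the chain, then*
$$n^{1/2-\theta'}h^{1/2}\sup_{|x|\le T_n}|\Phi_n(x,h)|\to\infty\quad\text{in probability}.$$

*(ii) In Example 2.1, let $2<q<2\rho/(\beta-\kappa)$. There are symmetric i.i.d. errors, independent of the chain and with a finite $q$th moment, for which the first bound in (1.1) fails.*

**Remark 3.4.** Take $\varepsilon_0=1/10$, $h=n^{-1/4}$ and the triangular kernel. Then Example 2.3 satisfies GLT's assumptions with $T_n\asymp n^{2/5}$, and part (i) contradicts both bounds in (1.1). The cause is their inequality (B.5), which treats a small-set constant as independent of $x$. The resulting moment bound is also used in (4.12) of Wang and Chan (2014). Assumption A3(b) allows this constant to grow at a controlled rate.

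## 4. Applications in density and regression estimation

Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Put $K_i(z)=z^iK(z)$ and
$$\hat p_{n,i}(x)=\frac1{N(n)h}\sum_{t=0}^nK_i\Big(\frac{X_t-x}h\Big).$$
The density estimator is $\hat p_{n,0}$. In the model $Y_t=\mu(X_t)+e_t$, the Nadaraya–Watson estimator $\hat\mu_{n,1}(x)$ and the local linear estimator $\hat\mu_{n,2}(x)$ are weighted averages of the $Y_t$. Their weights are proportional, respectively, to
$$
K\Big(\frac{X_t-x}h\Big)\qquad\text{and}\qquad \hat p_{n,2}(x)K\Big(\frac{X_t-x}h\Big)-\hat p_{n,1}(x)K_1\Big(\frac{X_t-x}h\Big).
$$

**Theorem 4.1.** *Assume A1, A2(ii)–(iii) and A3(b). The following statements hold almost surely, uniformly in $h\in H_n$.*

*(i) $\sup_{|x|\le T_n}|\hat p_{n,0}(x)-p(x)|\to0$.*

*(ii) If $\inf p>0$, $j\in\{1,2\}$, and $\mu$ is $j$ times continuously differentiable, then*
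$$
\sup_{|x|\le T_n}|\hat\mu_{n,j}(x)-\mu(x)|=(1+o(1))\,\|K\|_2\sqrt{\frac{2\Lambda_{n,h}(\sigma^2/p)}{N(n)h}}+O\Big(h^j\sup_{|x|\le T_n+1}|\mu^{(j)}(x)|\Big).\tag{4.1}
$$

**Remark 4.1.** Let $N_*(n)$ be the observed number of visits to $[-T_1,T_1]$. If $\kappa_0<\beta/5<\kappa$, the bandwidth $h=(\log n/N_*(n))^{1/5}$ eventually lies in $H_n$, by (2.1) and Lemma A.1. With this choice and bounded $\mu''$, part (ii) gives the local linear estimator the almost sure uniform rate $(\log n/N(n))^{2/5}$.

## 5. Conclusions

Under a Green function condition, we have replaced the uniform upper bounds for null recurrent regressors by an almost sure equivalent, a limit distribution and an integral test. For the random walks of Example 2.1 with homoscedastic errors, an exact law holds on the whole line.

Under A3(a) alone, we do not claim that the first term of (3.2) dominates the remainder. We have also not treated serially correlated errors, equality in A2(iii), or bandwidths for which $a(n)h$ grows more slowly than every power of $n$.

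## Appendix A: Useful results in Markov theory

Assume A1(i) and A2(ii). In both appendices, $m$ runs through the powers of two and $B_m=\{n:m/2<n\le m\}$. "Eventually" means almost surely for all large $m$. By the Borel–Cantelli lemma, events of probability $O(m^{-c})$, $c>0$, eventually do not occur.

A family indexed by $m$ is *polynomial* if it is deterministic and has $O(m^C)$ members. To *round* $(x,h)$ is to replace it by a nearest point of $m^{-3}\mathbb Z^2$. We write $\operatorname{osc}f=\sup f-\inf f$.

Part (i) of the first lemma is a form of Feller's (1946) theorem on sums with infinite mean; see Chen (1999) for related results on Harris chains.

**Lemma A.1.** *(i) Let $\psi$ be positive and nondecreasing. If $\sum1/(n\psi(n))<\infty$, then $\psi(n)N(n)/a(n)\to\infty$ a.s. Otherwise its limit inferior is $0$ a.s. In particular, $a(n)/\log^2n=o(N(n))$ a.s.*

*(ii) For each $\eta>0$, eventually $N(m)<m^{\beta+\eta}$ and*
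$$R_m:=\#\{t\le m:|X_t|\le T_m+2\}\le m^{\rho+\eta}.$$

*(iii) Almost surely, $U_n(h)\ge chN(n)$ for all large $n$ and all $h\le1$.*

**Proof.** (i) The series converges if and only if $\sum_m1/\psi(m)$ does. By (2.2) and Karamata's theorem,
$$
\mathsf P(\xi_1+\dots+\xi_k>m/4)\le4k\,\mathsf E(\xi_1\wedge m)/m\le Ck/a(m).
$$
In the convergent case take $k=\lceil Aa(m)/\psi(m/2)\rceil$, with $A$ arbitrary. These probabilities are summable and $\tau_0<\infty$. So eventually $N(n)\ge k\ge Aa(n)/\psi(n)$ on $B_m$.

In the divergent case, $z(n)=\varepsilon a(n)/\psi(n)$ is unbounded for each $\varepsilon>0$. Let $n_k=\min\{n:z(n)\ge k\}$. Since $\mathsf P(m<\xi_1\le2m)\asymp1/a(m)$,
$$
\sum_k\mathsf P(\xi_k>n_k)=\mathsf E\,\#\{k:n_k<\xi_1\}\ge\sum_m\mathsf P(m<\xi_1\le2m)\lfloor z(m)\rfloor=\infty .
$$
By independence, $\xi_k>n_k$ infinitely often, and for such $k$ we have $N(n_k)<k\le z(n_k)$.

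(ii) The first claim follows from $\mathsf P(N(m)\ge k)\le\mathsf P(\xi_1\le m)^k\le e^{-ck/a(m)}$. Hence $R_m$ is eventually at most $\tau_0+1$ plus the number of visits to $[-T_m-2,T_m+2]$ in the first $\lceil m^{\beta+\eta/2}\rceil$ cycles. That number has mean $O(m^{\beta+\theta+\eta/2})$. Apply Markov's inequality, and note also that $R_m\le m+1$.

(iii) Cover $[-T_1,T_1]$ by $O(1/h)$ intervals of length $h$ and use (2.1). ∎

The next lemma uses a supermartingale of the type introduced by Donsker and Varadhan (1975).

**Lemma A.2.** *Let $f,\tilde f\ge0$ have bounded $Gf$ and $G\tilde f$, with $\pi f=\pi\tilde f$. Let $D>0$ satisfy $D\ge\operatorname{osc}G(f-\tilde f)$. For $0<\gamma\le1$ and $r>0$,*
$$
\mathsf P\Big\{\sum_{t\le n}f(X_t)>(1+\gamma)\Big(\sum_{t\le n}\tilde f(X_t)+\frac{Dr}\gamma\Big)\text{ for some }n\Big\}\le2e^{-r}.
$$

**Proof.** Put $F=f-\tilde f$ and $\chi=GF$. Since $\chi=F+\bar P\chi$ and $\nu\chi=\pi F=0$,
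$$\chi-P\chi=F.\tag{A.1}$$
The function $\Psi=1+\gamma(\chi-\inf\chi)/D$ takes values in $[1,1+\gamma]$, and
$$P\Psi=\Psi-\gamma F/D\le\Psi\exp\{-\gamma F/(D\Psi)\}.$$
Therefore
$$\Psi(X_{n+1})\exp\Big\{\frac\gamma D\sum_{t\le n}\frac{F(X_t)}{\Psi(X_t)}\Big\},\qquad n\ge-1,$$
is a nonnegative supermartingale in the natural filtration of the chain, with initial value at most 2. Now use $F/\Psi\ge f/(1+\gamma)-\tilde f$ and the maximal inequality. ∎

The following is a version of the effective resistance bound for electrical networks (Doyle and Snell 1984). It does not need reversibility.

**Lemma A.3.** *Let the chain be locally elliptic. Then $G1_I$ is bounded for every bounded interval $I$. Suppose $f,\tilde f\ge0$ are bounded, vanish outside the unit intervals centred at $x$ and $\tilde x$ respectively, and satisfy $\pi f=\pi\tilde f=1$. Then*
$$
\operatorname{osc}G(f-\tilde f)\le C\big(1+\|f\|_\infty+\|\tilde f\|_\infty+|x-\tilde x|\big).\tag{A.2}
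$$
*Consequently (2.4) holds.*

**Proof.** The function $s$ is bounded away from zero on a bounded set of positive Lebesgue measure. Iterating (2.3) gives $P^ks\ge c1_I$ for some $k$ and $c>0$. Also
$$\sum_{i\le k}\bar P^is(y)=\mathsf P_y(\tau_0\le k)\ge P^ks(y),\qquad G\bar P^is\le Gs=1.$$
Hence $G1_I\le(k+1)/c$.

Let $F$ and $\chi$ be as in (A.1). Then
$$\int P(z,dy)(\chi(y)-\chi(z))^2=(P\chi^2-\chi^2+2\chi F)(z).$$
Integrate this against $\sum_{t<n}\nu\bar P^t$, which increases to $\pi$. The contribution of $P\chi^2-\chi^2$ is
$$\nu\bar P^n\chi^2-\nu\chi^2+\nu\chi^2\sum_{t<n}\nu\bar P^ts,$$
which tends to zero. Thus
$$\iint\pi(dz)P(z,dy)(\chi(y)-\chi(z))^2=2\pi(\chi F)\le2\operatorname{osc}\chi .$$
By invariance and Minkowski's inequality, replacing $P$ by $P^d$ multiplies this bound by at most $d^2$. With $\chi_k=\int_k^{k+1}\chi(z)\,dz$, condition (2.3) and $\inf p>0$ give
$$
\sum_{k\in\mathbb Z}(\chi_{k+1}-\chi_k)^2\le C\operatorname{osc}\chi.\tag{A.3}
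$$

Off $I_x=[x-\frac12,x+\frac12]$ we have $\chi\le P\chi$, and the chain hits $I_x$ almost surely. Optional stopping gives $\sup\chi=\sup_{I_x}\chi$. For $z\in I_x$, (A.1) and (2.3) yield
$$\chi(z)\le d\|f\|_\infty+c_0\chi_{\lfloor x\rfloor}+(1-c_0)\sup\chi .$$
So $\sup\chi\le\chi_{\lfloor x\rfloor}+C\|f\|_\infty$. In the same way, $\inf\chi\ge\chi_{\lfloor\tilde x\rfloor}-C\|\tilde f\|_\infty$. By (A.3) and the Cauchy–Schwarz inequality,
$$\operatorname{osc}\chi\le C(\|f\|_\infty+\|\tilde f\|_\infty)+\{C(1+|x-\tilde x|)\operatorname{osc}\chi\}^{1/2},$$
which proves (A.2).

For (2.4), take $f=1_I/\pi(I)$ and $\tilde f=1_{[0,1]}/\pi([0,1])$. Since $\nu\chi=0$, we have $\|\chi\|_\infty\le\operatorname{osc}\chi$. Hence $\|G1_I\|_\infty\le\pi(I)(\operatorname{osc}\chi+\|G\tilde f\|_\infty)\le C(1+hT)$. ∎

Call $f_{x,h}(z)=\omega(z)\varphi((z-x)/h)$ a *window family* if:

- $\varphi\ge0$ is Lipschitz, is not identically zero, and vanishes outside $[-1,1]$;
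- $\omega$ is uniformly continuous, with $0<\inf\omega\le\sup\omega<\infty$.

Write $\ell_n(f)=\sum_{t\le n}f(X_t)/\pi f$ and $H_n'=[n^{-\kappa}/2,n^{-\kappa_0}]$.

**Lemma A.4.** *Let $f$ and $\tilde f$ be window families. The following statements hold almost surely.*

*(i) Under A3(b), uniformly in $|x|\le T_n+1$ and $h\in H_n'$,*
$$
\sum_{t\le n}f_{x,h}(X_t)=N(n)\pi f_{x,h}+o(N(n)h)=N(n)h\Big\{\omega(x)p(x)\int\varphi+o(1)\Big\},
$$
*and $U_n(h)\asymp N(n)h$.*

*(ii) If the chain is locally elliptic and $0<\gamma\le1$, then for all large $n$, all $|x|,|\tilde x|\le T_n+1$ and all $h,\tilde h\in[n^{-\kappa}/2,1/4]$,*
$$
\ell_n(f_{x,h})\le(1+\gamma)\ell_n(\tilde f_{\tilde x,\tilde h})+C_\gamma(n^\kappa+|x-\tilde x|)\log n .
$$

*(iii) If the chain is locally elliptic, put $\ell_n^*(h)=\max_{|x|\le T_n}\ell_n(f_{x,h})$. Uniformly in $h\in H_n'$, we have $U_n(h)\asymp h\ell_n^*(h)$ and, for each $\eta>0$,*
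$$
\sup\big\{|\ell_n(f_{x,h})-\ell_n(f_{\tilde x,h})|:\ |x|,|\tilde x|\le T_n,\ |x-\tilde x|\le n^{\beta-\eta}\big\}=o(\ell_n^*(h)).
$$

**Proof.** Let $n\in B_m$. Rounding $(x,h)$ changes the sum of $f_{x,h}(X_t)$ by $O(m^{-2}/h)=o(1)$ and changes $\pi f_{x,h}$ by $O(m^{-3})$. Under local ellipticity $\pi f_{x,h}\asymp h$, so rounding changes $\ell_n$ by $O(m^{-2}/h^2)=o(1)$. We may therefore work with polynomial families and apply Lemma A.2 with $r$ a large multiple of $\log m$.

(i) Compare $f_{x,h}$ with $(\pi f_{x,h})s$ in both directions. Since $Gs=1$, we may take $D=\|Gf_{x,h}\|_\infty$; if this is zero there is nothing to compare. Monotonicity of $g$ in $h$, A3(b) and Lemma A.1(i) give
$$D\log m\le Ch\,a(n)/\log^2n=o(N(n)h).$$
By (2.1), $\sum_{t\le n}s(X_t)\sim N(n)$. Letting $\gamma\downarrow0$ along a sequence proves the first equality. The second follows from uniform continuity. Taking $\varphi\ge1_{[-1/2,1/2]}$ bounds $U_n(h)$ from above, and Lemma A.1(iii) bounds it from below.

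(ii) Apply Lemmas A.2 and A.3 to the two functions divided by their $\pi$-integrals.

(iii) Clearly $h\ell_n^*\le CU_n$. Apply (ii) with a window satisfying $\varphi\ge1_{[-1/2,1/2]}$ on the left and with $|x-\tilde x|\le1$. This gives $U_n\le Ch(\ell_n^*+n^\kappa\log n)$. By Lemma A.1, $hn^\kappa\log n=o(U_n)$. Hence $U_n\asymp h\ell_n^*$ and $\ell_n^*\ge cN(n)$. For $|x-\tilde x|\le n^{\beta-\eta}$, the additive term in (ii) is thus $o(\ell_n^*)$. Let $\gamma\downarrow0$. ∎

## Appendix B: Proofs of the main results

We use two martingale inequalities. Let $M$ start at zero. If its increments are bounded by $B$, then (Freedman 1975)
$$
\mathsf P\{|M_n|\ge z,\ \langle M\rangle_n\le v\text{ for some }n\}\le2\exp\Big\{-\frac{z^2}{2(v+Bz)}\Big\}.\tag{B.1}
$$
For $\alpha>1$, the quantities $\mathsf E|M_m|^\alpha$, $\mathsf E\max_{n\le m}|M_n|^\alpha$ and $\mathsf E[M]_m^{\alpha/2}$ are comparable up to constants depending only on $\alpha$ (Burkholder 1973). Here $\langle M\rangle$ is the predictable variation and $[M]$ is the sum of squared increments.

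**Truncation.** By A2(iii) we can fix $\eta>0$ such that $b=m^{(\beta-\kappa)/2-\eta}$ satisfies $b^q\ge m^{\rho+2\eta}$. Put $u_m=m^{\beta-\kappa-\eta}$, so that
$$b^2\log m=o(u_m).\tag{B.2}$$
By Lemma A.1, eventually $u_m\le U_n(h)\le R_m\le m^{\rho+\eta}$ for $n\in B_m$ and $h\in H_n'$. Define
$$\bar e_t=e_t1\{|e_t|\le b\}-\mathsf E[e_t1\{|e_t|\le b\}|\mathcal F_t],$$
and let $\bar S_n$ be $S_n$ with $\bar e_t$ in place of $e_t$.

The event that time $t$ is one of the first $m^{\rho+\eta}$ visits to $[-T_m-2,T_m+2]$ belongs to $\mathcal F_t$. So the probability that one of these visits has $|e_t|>b$ is at most $Cm^{\rho+\eta}b^{-q}\le Cm^{-\eta}$. Since $q>2$, we obtain eventually, for $n\in B_m$ and $h\in H_n$,
$$
\sup_{|x|\le T_n}|S_n(x,h)-\bar S_n(x,h)|\le CU_n(h)b^{1-q}=o(U_n(h)^{1/2}).\tag{B.3}
$$

Also $|\bar e_t|\le2b$ and $\mathsf E[\bar e_t^2|\mathcal F_t]=\sigma^2(X_t)+O(b^{2-q})$. If $z$ is $\mathcal F_t$-measurable and $|z|b$ is bounded by a deterministic null sequence, Taylor expansion gives
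$$
\log\mathsf E[e^{z\bar e_t}|\mathcal F_t]=(1+o(1))\,z^2\sigma^2(X_t)/2,\tag{B.4}
$$
with a uniform, deterministic bound on the $o(1)$.

**Lemma B.1.** *For every polynomial family of bounded functions there is a constant $C$ such that eventually, for all its members $f$ and all $n\le m$,*
$$
\Big|\sum_{t\le n}f(X_t)\bar e_t\Big|\le C\|f\|_\infty\Big\{\big(u_m+\#\{t\le n:f(X_t)\ne0\}\big)\log m\Big\}^{1/2}.
$$

**Proof.** For each $u=2^iu_m\le4m$, $i\ge0$, apply (B.1) with $v=2\|\sigma\|_\infty^2\|f\|_\infty^2u$ and $z=C\|f\|_\infty\sqrt{u\log m}$. By (B.2), $Bz=o(v)$. For large $C$, a union bound finishes the proof. ∎

Fix $Q\ge\theta+1$ such that $V_n(x,h)\le(Q-1)U_n(h)$ for $|x|\le T_n$ and $h\le1$. For $v\ge0$ on a set of at most $m^Q$ points, define
$$\Lambda^\circ(v)=\sup_{y>0}y\log_+\#\{v\ge y\}.$$
This functional is monotone and satisfies
$$
|\Lambda^\circ(v)-\Lambda^\circ(v')|\le Q\|v-v'\|_\infty\log m.\tag{B.5}
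$$
The same bound holds for $\Lambda_{n,h}$ when $n\in B_m$, $h\in H_n'$ and $m$ is large.

In the next two lemmas, $0<\varepsilon<1/4$ is fixed, $h\in[m^{-\kappa}/2,1]$ and $u\ge u_m$ are deterministic, and we suppress the argument $h$. The constant $c>0$ and the threshold for $m$ may depend on $\varepsilon$, but not on $h$, $u$ or the chosen points and functions.

Part (ii) below supplies the lower bound without independence between windows. It adapts the high-temperature argument for Derrida's (1981) random energy model, with moments of order slightly above one as in Biggins (1992).

**Lemma B.2.** *Let $J\le m^Q$, the points $x_1,\dots,x_J$, and the numbers $v_j,v$ be $\mathcal F_0$-measurable. For large $m$, each conclusion below holds with probability at least $1-m^{-c}$.*

*(i) Suppose $0<v_j\le2Qu$. For all $j$ and $n\le m$ such that $V_n(x_j)\le v_j$,*
$$\bar S_n(x_j)^2\le2\Lambda^\circ(v_1,\dots,v_J)+\varepsilon u\log m .$$

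*(ii) Suppose the points are more than $2h$ apart, $J\ge m^\varepsilon$ and $v\ge\varepsilon u$. For all $n\le m$ such that $v\le V_n(x_j)\le(1+\varepsilon^2)v$ for every $j$,*
$$\max_j\bar S_n(x_j)\ge(1-2\varepsilon)\sqrt{2v\log J}.$$

**Proof.** We argue conditionally on $\mathcal F_0$.

(i) Let $z^2$ be the asserted bound. By (B.1) and (B.2), the failure probability at $x_j$ is at most $2\exp\{-z^2/(2v_j')\}$, where $v_j'=v_j+o(u)\le3Qu$. Label the points so that $v_j'$ is nonincreasing. By (B.5),
$$v_j'\log j\le\Lambda^\circ(v_1',\dots,v_J')\le z^2/2-(\varepsilon/4)u\log m .$$
The $j$th probability is therefore at most $2j^{-1}m^{-\varepsilon/(12Q)}$. Sum over $j\le m^Q$.

(ii) Put $\lambda=\sqrt{2\log J/v}$, so that $\lambda b\to0$ by (B.2). Define the $\mathcal F_t$-measurable weights
$$w_{t,j}=L\Big(\frac{X_t-x_j}h\Big)1\{V_t(x_j)\le(1+\varepsilon^2)v\}$$
and, for $0<r\le1$, the mean-one martingales
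$$
\mathcal E_{n,j}(r)=\prod_{t\le n}\frac{\exp(r\lambda w_{t,j}\bar e_t)}{\mathsf E[\exp(r\lambda w_{t,j}\bar e_t)|\mathcal F_t]},\qquad \bar{\mathcal E}_n(r)=\frac1J\sum_j\mathcal E_{n,j}(r).
$$
Let $\alpha=1+\varepsilon$ and $r\le1-\varepsilon$. Since $\sum_tw_{t,j}^2\sigma^2(X_t)\le(1+\varepsilon^2)v$, (B.4) gives
$$\mathcal E_{m,j}(r)^\alpha\le\mathcal E_{m,j}(\alpha r)\,J^{\varepsilon\alpha r^2(1+\varepsilon^2)+o(1)}.$$
Now $\alpha r^2(1+\varepsilon^2)\le(1-\varepsilon)(1-\varepsilon^4)$, so $\mathsf E\,\mathcal E_{m,j}(r)^\alpha\le J^{\varepsilon-\varepsilon^2+o(1)}$.

The windows are disjoint, so at each time at most one of the $J$ martingales moves. Hence $[\sum_j\mathcal E_{\cdot,j}]=\sum_j[\mathcal E_{\cdot,j}]$. Using Burkholder's inequalities twice, together with $\alpha/2\le1$, we get
$$
\mathsf E\max_{n\le m}|\bar{\mathcal E}_n(r)-1|^\alpha\le CJ^{-\alpha}\sum_j\mathsf E[\mathcal E_{\cdot,j}(r)]_m^{\alpha/2}\le CJ^{-\varepsilon^2+o(1)}.
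$$
Thus, with probability at least $1-m^{-\varepsilon^3/2}$, we have $\bar{\mathcal E}_n(r)\in[1/2,3/2]$ for all $n\le m$ and for both $r_1=1-\varepsilon$ and $r_2=1-2\varepsilon$.

On this event, for each $n$ some $j$ satisfies $\mathcal E_{n,j}(r_1)\ge\mathcal E_{n,j}(r_2)/3$. If $n$ is as in the statement, all indicators in the weights equal one up to time $n$. Taking logarithms and using (B.4),
$$\varepsilon\lambda\bar S_n(x_j)\ge\{\varepsilon(2-3\varepsilon)+o(1)\}\lambda^2v/2-\log3 .$$
Since $\lambda^2v=2\log J\to\infty$, this gives $\bar S_n(x_j)\ge(1-3\varepsilon/2-o(1))\lambda v$, as required. ∎

Let $\mathcal C\subset\varepsilon h\mathbb Z$ be deterministic and put $\mathcal C_n=\mathcal C\cap[-T_n,T_n]$. For large $m$, $\mathcal C_m$ has at most $m^Q$ points. A *profile* is an $\mathcal F_0$-measurable sequence $(v_n)_{n\in B_m}$ of nonnegative functions on $\mathcal C$, nondecreasing in $n$, with $v_n=0$ off $\mathcal C_n$. A maximum over the empty set is zero.

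**Lemma B.3.** *Put $\gamma=\varepsilon^3/3$ and fix a profile. For large $m$, the following holds with probability at least $1-m^{-c}$. For every $n\in B_m$ such that $v_n\le Qu$ and $|V_n-v_n|\le\gamma u$ on $\mathcal C_n$,*
$$\Big|\max_{\mathcal C_n}\bar S_n^2-2\Lambda^\circ(v_n)\Big|\le C\varepsilon u\log m,$$
*where $C$ depends only on $Q$.*

**Proof.** Consider only those $n$ for which $v_n\le Qu$. For $1\le i\le I=\lceil Q/\gamma\rceil+1$, put $y_i=i\gamma u$ and $J_i(n)=\#\{v_n\ge y_i\}$. Note that $J_I(n)=0$.

Split time into maximal intervals on which each $J_i(n)$ has a constant number of binary digits, with zero having none. By monotonicity there are $O(\log m)$ such intervals, and they are $\mathcal F_0$-measurable. After reducing $c$, it suffices to treat one of them, say $[n_1,n_2]$.

Let $D=\max_iy_i\log_+J_i(n_1)$. Since $J_i(n_2)\le2J_i(n_1)$, (B.5) gives
$$D\le\Lambda^\circ(v_n)\le D+C\varepsilon u\log m,\qquad n_1\le n\le n_2 .$$
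Lemma B.2(i), applied on $\mathcal C_{n_2}$ with the bounds $v_{n_2}+\gamma u$, now proves the upper estimate.

For the lower estimate, let $i_0$ attain $D$. If $y_{i_0}\le2\varepsilon u$ or $J_{i_0}(n_1)\le m^{2\varepsilon}$, then $D\le2Q\varepsilon u\log m$ and there is nothing to prove. Otherwise choose $i\ge i_0$ to maximize $4^iJ_i(n_1)$. Then $i<I$, and
$$J_i(n_1)\ge4^{-I}J_{i_0}(n_1),\qquad J_{i+1}(n_2)\le2J_{i+1}(n_1)\le J_i(n_1)/2 .$$
So at least $J_i(n_1)/2$ points of $\mathcal C_{n_1}$ satisfy $y_i\le v_n<y_{i+1}$ throughout $[n_1,n_2]$. A fraction at least $\varepsilon/3$ of them can be selected more than $2h$ apart. The number $J$ selected satisfies $J\ge c_\varepsilon J_{i_0}(n_1)\ge m^\varepsilon$.

Put $v=y_i-\gamma u\ge\varepsilon u$. Whenever $|V_n-v_n|\le\gamma u$, the selected points satisfy $v\le V_n\le v+3\gamma u\le(1+\varepsilon^2)v$. Lemma B.2(ii) gives
$$\max_{\mathcal C_n}\bar S_n^2\ge2(1-2\varepsilon)^2v\log J\ge2D-C\varepsilon u\log m .\qquad ∎$$

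**Proof of Theorem 3.1.** Fix $0<\varepsilon<1/4$. Constants $C$ in this proof do not depend on $\varepsilon$.

*Step 1: discretization.* Given $n\in B_m$ and $h\in H_n$, let $h'$ be the largest integer power of $1+\varepsilon$ not exceeding $h$. Choose $u=2^iu_m$, $i\ge0$, with $U_n(h')\le u<2U_n(h')$. Then $h'\in H_n'$ and $u\asymp U_n(h)$. Put $\Gamma=\varepsilon h'\mathbb Z$ and $\Gamma_n=\Gamma\cap[-T_n,T_n]$.

Let $|x|,|x'|\le T_n$ with $|x-x'|\le\varepsilon h'$. The function $L((\cdot-x)/h)-L((\cdot-x')/h')$ is bounded by $C\varepsilon$ and vanishes outside $[x-2h,x+2h]$. Rounding both parameter pairs changes $\bar S_n$ by $O(m^{-2}b/h')=o(1)$, and the rounded differences form a polynomial family. Lemma B.1 therefore gives, eventually, the first of the bounds
$$
|\bar S_n(x,h)-\bar S_n(x',h')|\le C\varepsilon\sqrt{u\log m},\qquad |V_n(x,h)-V_n(x',h')|\le C\varepsilon u=:\Delta.\tag{B.6}
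$$
The second follows directly from the Lipschitz condition. Lemma B.1 also gives $\sup_{|x|\le T_n}|\bar S_n(x,h)|\le C\sqrt{u\log m}$.

Let $V_n^\circ$ be the restriction of $V_n(\cdot,h')$ to $\Gamma_n$. By (B.6), for $y>\Delta$,
$$
\tfrac12\varepsilon h'\,\#\{V_n^\circ\ge y+\Delta\}\le\mathrm{Leb}\{|x|\le T_n:V_n(x,h)\ge y\}\le2\varepsilon h'\,\#\{V_n^\circ\ge y-\Delta\}.
$$
Hence $|\Lambda_{n,h}(V_n)-\Lambda^\circ(V_n^\circ)|\le C\varepsilon u\log m+Cu\log(4/\varepsilon)$. In view of (B.3) and (B.6), it remains to prove that eventually
$$
\Big|\max_{x\in\Gamma_n}\bar S_n(x,h')^2-2\Lambda^\circ(V_n^\circ)\Big|\le C\varepsilon u\log m.\tag{B.7}
$$

*Step 2: choice of profiles.* There are $O(\log^2m)$ possible pairs $(h',u)$. Let $c$ be the constant in Lemma B.3 and put $c'=\min(c/2,\varepsilon,\beta)$. Let $f_{x,h}=\sigma^2(\cdot)L^2((\cdot-x)/h)$. For each pair $(h',u)$, define cells $\mathcal C\subset\Gamma$ and profiles as follows.

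- Under A3(a), use the single cell $\Gamma$ and the single profile $v_n=V_n(\cdot,h')1_{\Gamma_n}$.
- Under A3(b), use the single cell $\Gamma$ and the profiles
$$v_n(x)=A\,(\pi f_{x,h'})\,1_{\mathcal C_n}(x),\qquad A\in\Big\{\frac{iu}{h'\log m}:\ i\in\mathbb Z,\ 0\le i\le\log^2m\Big\}.$$
- Under A3(c), cut $\Gamma$ into cells by consecutive intervals of length $m^{\beta-c'/2}$. For large $m$, at most $m^{c'}$ cells meet $[-T_m,T_m]$. On each of them use the profiles just displayed.

The total failure probability in Lemma B.3 is $O(m^{c'-c}\log^4m)$. Its conclusion thus holds eventually for all these choices at once.

*Step 3: approximation by a profile.* Eventually, for every $n$ and $h$ as in Step 1, each cell has a profile with $|V_n^\circ-v_n|\le\gamma u$ on $\mathcal C_n$.

Under (a) this is immediate. Under (b), choose $A$ nearest to $N(n)$ and use Lemma A.4(i). Under (c), choose $A$ nearest to $\ell_n(f_{x_0,h'})$ for any $x_0\in\mathcal C_n$ and use Lemma A.4(iii). In the last two cases the target value is $O(u/h')$ and $\pi f_{x,h'}=O(h')$, so the approximation error is $o(u)$. In all cases it follows that $v_n\le Qu$.

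Lemma B.3 and (B.5) now give (B.7) within each cell. A level set in $\Gamma_n$ has at most $m^{c'}$ times as many points as its largest intersection with a cell. Therefore
$$0\le\Lambda^\circ(V_n^\circ)-\max_{\mathcal C}\Lambda^\circ(V_n^\circ1_{\mathcal C})\le Qc'u\log m .$$
Taking the maximum over cells proves (B.7). Letting $\varepsilon\downarrow0$ along a sequence proves (3.2).

*Step 4: size of the leading term.* We claim that $V_n(\cdot,h)\ge cU_n(h)$ on a subinterval of $[-T_n,T_n]$ of fixed positive length. Under A3(b), use Lemma A.4(i) on an interval where $p$ is bounded away from zero. Under local ellipticity, use Lemma A.4(iii) near a maximizer of $\ell_n(f_{x,h})$. Since $h\le n^{-\kappa_0}$, the claim gives $\Lambda_{n,h}(V_n)\ge cU_n(h)\log n$. ∎

**Proof of Theorem 3.2.** The function $\sigma^2p$ is bounded, and is bounded away from zero on a subinterval of $[-T_1,T_1]$. Hence $\Lambda_{n,h}(\sigma^2p)\asymp\log n$. By Lemma A.4(i),
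$$V_n(x,h)=N(n)h\{\|L\|_2^2\sigma^2(x)p(x)+o(1)\}$$
uniformly. Positive homogeneity of $\Lambda_{n,h}$ and (B.5) give
$$\Lambda_{n,h}(V_n)\sim N(n)h\|L\|_2^2\Lambda_{n,h}(\sigma^2p).$$
Apply Theorem 3.1. ∎

**Proof of Theorem 3.3.** By (3.3), the left side of (3.4) is almost surely $(1+o(1))\sqrt{a(n)/N(n)}$. The Mittag–Leffler limit gives (3.4), and Lemma A.1(i) gives (3.5). ∎

**Proof of Theorem 3.4.** Take $T_n=\sqrt n\log(n+1)$. Then A2 holds with $\rho=1$, and A3(c) holds. By the law of the iterated logarithm, $S_n(\cdot,h)$ and $V_n(\cdot,h)$ almost surely vanish for $|x|>C\sqrt{n\log\log n}$ when $n$ is large. So suprema over $\mathbb R$ and over $[-T_n,T_n]$ agree.

Write $V_n^*=\sup_xV_n(x,h)$. Here $\pi f_{x,h}$ is a constant multiple of $h$ and does not depend on $x$. By Lemma A.4(iii), for every small $\eta'>0$ we have $V_n\ge(1-o(1))V_n^*$ on a subinterval of $[-T_n,T_n]$ of length $n^{1/2-\eta'}$. Hence
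$$(1-o(1))V_n^*\log(n^{1/2-\eta'}/h)\le\Lambda_{n,h}(V_n)\le V_n^*\log(2T_n/h).$$
Theorem 3.1 now gives (3.6).

We next show that almost surely, for large $n$ and all $h\in H_n$,
$$
c(\log\log n)^{-1/2}\le\frac{V_n^*}{h\sqrt n}\le C\log\log n.\tag{B.8}
$$
The lower bound follows from $\int V_n(x,h)\,dx=\sigma^2\|L\|_2^2h(n+1)$ and the bound on the support.

For the upper bound, use Lemma A.4(ii) with $\tilde h=1/4$ and with $\tilde x$ in the lattice $(\sqrt m/\log m)\mathbb Z$. For $n\in B_m$ this gives
$$V_n^*/h\le C\max_{\tilde x}\#\{t\le m:|X_t-\tilde x|\le1/4\}+C\sqrt m,$$
where $\tilde x$ takes $O(\log^2m)$ values. By the local limit theorem, each count has mean at most $C_1\sqrt m$ from any starting point. By Markov's inequality and the strong Markov property, it exceeds $i(2C_1\sqrt m+1)$ with probability at most $2^{-i}$. With $i=\lceil4\log_2\log m\rceil$, the union bound is $O(\log^{-2}m)$, which is summable over powers of two. This proves (B.8).

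By (3.6) and (B.8),
$$n^{1/4}h^{1/2}\sup_x|\Phi_n(x,h)|=(\log n)^{1/2+o(1)}\sqrt n/N(n).$$
Lemma A.1(i) gives $\limsup\log(\sqrt n/N(n))/\log\log n=1$, and (3.7) follows. ∎

**Proof of Proposition 3.1.** (i) The first claim follows from $g(T,h)\le C(1+hT^2)$.

Let $1/4<\theta<1/2$. A cycle selects a level $k\in[T_n/4,T_n/2]$ and stays there for at least $T_n^2$ steps with probability at least $c/T_n$. With probability tending to one, this happens in one of the first $\lceil T_n\log n\rceil$ cycles, and all these cycles end by time $n$.

Given $Z$ and the first such level $k$, the variable $V_n(k+\frac12,h)$ contains at least $T_n^2$ independent bounded nonnegative terms, each with mean at least $ch$. Since $T_n^2h\to\infty$, it exceeds $cT_n^2h/2$ with probability tending to one. Given $X$, the sum $S_n(k+\frac12,h)$ is centred normal with this variance. Finally, $N(n)=O_P(\sqrt n)$, and the claim follows.

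(ii) We may assume $\theta<1/2$, by shrinking the interval if necessary. Then $\rho=1/2+\theta$ and A3(b) holds. Choose $q<q'<2\rho/(\beta-\kappa)$, and take symmetric errors with $\mathsf P(|e_t|>y)=y^{-q'}$ for $y\ge1$.

Integrating Lemma A.4(i) over $|x|\le T_n/2$ shows that at least $cN(n)T_n\ge n^{\rho-o(1)}$ observations satisfy $|X_t|\le T_n-h$. For some $\delta>0$, with probability tending to one, one of them has $|e_t|>n^{(\beta-\kappa)/2+\delta}$. Its summand in $S_n$ has supremum norm $\|L\|_\infty|e_t|$ on $[-T_n,T_n]$.

For independent symmetric random vectors $F_t$, Lévy's inequality states that $\mathsf P(\max_t\|F_t\|>y)\le2\mathsf P(\|\sum_tF_t\|>y)$ (Ledoux and Talagrand 1991, Proposition 2.3). Applied conditionally on $X$, it gives
$$\sup_{|x|\le T_n}|S_n(x,h)|>\|L\|_\infty n^{(\beta-\kappa)/2+\delta}$$
with probability at least $1/2-o(1)$. Since $N(n)=O_P(\sqrt n)$, the first bound in (1.1) fails. ∎

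**Proof of Theorem 4.1.** Apply Lemma A.4(i) to the positive and negative parts of $K_i$. This gives $\hat p_{n,i}-p\int K_i\to0$ uniformly for $i=0,1,2$, which proves (i).

For (ii), put $d_n=\{\log n/(N(n)h)\}^{1/2}$, and let $\Phi^{(i)}$ be $\Phi_n$ with kernel $K_i$. Theorem 3.2 gives $\sup_x|\Phi^{(i)}|=O(d_n)$. The stochastic parts of the two estimators are
$$
\frac{\Phi^{(0)}}{\hat p_{n,0}}\qquad\text{and}\qquad\frac{\hat p_{n,2}\Phi^{(0)}-\hat p_{n,1}\Phi^{(1)}}{\hat p_{n,0}\hat p_{n,2}-\hat p_{n,1}^2}.
$$
Since $\int K_1=0$ and $\inf p>0$, both equal $\Phi^{(0)}/p+o(d_n)$ uniformly.

Let $\Phi^\dagger$ be $\Phi^{(0)}$ with errors $e_t/p(X_t)$. These errors satisfy A1(ii) with $\sigma/p$ in place of $\sigma$. By Theorem 3.2, $\sup_x|\Phi^\dagger|$ is asymptotic to the first term of (4.1), which is of order $d_n$. Moreover,
$$
N(n)h\Big(\frac{\Phi^{(0)}(x)}{p(x)}-\Phi^\dagger(x)\Big)=\sum_{t\le n}K\Big(\frac{X_t-x}h\Big)\Big(\frac1{p(x)}-\frac1{p(X_t)}\Big)e_t .
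$$
The weights on the right tend to zero uniformly. Truncation as in (B.3), Lemma B.1 and $U_n(h)\asymp N(n)h$ show that the sum is $o(N(n)hd_n)$ at rounded $(x,h)$. Rounding changes the two truncated kernel sums by $o(1)$ and the factor $1/p(x)$ by $o(1)$, so the bound holds for all $(x,h)$. Hence $\Phi^{(0)}/p=\Phi^\dagger+o(d_n)$ uniformly.

Finally, the weights of $\hat\mu_{n,j}$ vanish when $|X_t-x|>h$ and reproduce polynomials of degree $j-1$. Their absolute values have a uniformly bounded sum, by the limits of the $\hat p_{n,i}$. Taylor's theorem gives the bias term in (4.1). ∎
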